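# How Much Budget Do Short Sales Need? A √(nr) Rule for Log-Robust Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

In Log-robust portfolio management, the manager maximizes worst-case wealth over a budget-of-uncertainty set for the $n$ drivers of the continuously compounded returns, and a budget of order $\sqrt n$ is customary. This paper asks how large the budget must be for realized wealth to stay above that worst case with high probability when $r$ stocks are sold short. The drivers are independent, standardized, and confined to $[-c,c]$.

If every short position is uncorrelated with all other stocks, it suffices to add an explicit amount to the budget for each of them. Under arbitrary correlation, and for drivers with a common regular density, a budget of order $\sqrt{nr}$ is necessary and sufficient as $r\to\infty$. If moreover $r=n^{o(1)}$, the largest possible shortfall probability falls from one to zero at the budget $\sqrt{2nr/\pi}/c$. The failures below this threshold occur at optimal portfolios, for every positive leverage limit. For $r\to\infty$, $r=o(n)$ and short positions of bounded volatility, the same constant gives an asymptotic guarantee on Conditional Value-at-Risk, with no density assumption.

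## 1 Introduction

A portfolio with many short positions can lose heavily while the market as a whole is calm. In August 2007, for example, long-short equity funds suffered exceptional losses on days when the main indices barely moved (Khandani and Lo [13]). A manager who reports a worst-case value for such a portfolio needs to know how often the outcome will be worse still.

Robust optimization has a standard answer. If the $n$ sources of uncertainty are independent, protection against a budget $\Gamma$ of order $\sqrt n$ deviations makes a shortfall unlikely. Kawas and Thiele [12] refer to this rule when discussing the best budget for their Log-robust model with short sales. The rule rests on convexity, however, and short sales destroy the convexity of that model.

**Literature Review.** Probabilistic guarantees for robust linear constraints go back to Ben-Tal and Nemirovski [2] and to Bertsimas and Sim [5], who bound the violation probability for the budget set by $\exp(-\Gamma^2/2n)$. Bertsimas, Gupta and Kallus [4] and Bertsimas, den Hertog and Pauphilet [3] treat losses that are concave in the uncertainty. The theory in [3] is the most general one we know. It covers the Log-robust model without short sales [11], but its hypothesis can fail with a single short position. For conic constraints, Bertsimas and Sim [6] obtain guarantees for a conservative approximation of the robust problem. Pae and Sabbaghi [15] compare choices of the Log-robust budget empirically. We have found no work that determines the budget required with short sales.

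Our proofs draw on two other lines of work. One bounds the marginal densities of product measures (Ball [1], Rudelson and Vershynin [16], Livshyts, Paouris and Pivovarov [14]). The other shows that conditional means given a low-dimensional projection are nearly linear for *most* projections (Hall and Li [10], Steinberger and Leeb [17]). Here the projection is dictated by the portfolio. We therefore need an estimate that holds for every projection and survives conditioning on a loss.

**Contributions.**

- (a) When the short positions are uncorrelated with all other stocks, we recover the Bertsimas–Sim bound after shifting the budget by an explicit amount per short position. The shift is asymptotically tight for identically distributed positions.
- (b) For arbitrary correlation and drivers with a common regular density, we show that the required budget has order $\sqrt{nr}$ as $r\to\infty$. When also $r=n^{o(1)}$, we prove a sharp threshold at $\sqrt{2nr/\pi}/c$, whatever the shape of the density.
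- (c) For arbitrary bounded standardized drivers, short positions of bounded volatility, $r\to\infty$ and $r=o(n)$, we show that a budget exceeding this value by a fixed factor makes worst-case wealth an asymptotic lower bound on Conditional Value-at-Risk.

**Outline.** Section 2 sets up the question and treats independent assets. Section 3 treats correlated assets, and Section 4 concludes. The proofs are collected in the appendix.

## 2 The Case of Independent Assets

### 2.1 Problem Setup

The model is that of [12], with the following notation:

- $n$: the number of stocks,
- $r$: the number of stocks sold short,
- $w_0>0$ and $p>0$: the initial wealth and the leverage limit,
- $k_i>0$: the nominal gross return of stock $i$ over the horizon $T$,
- $Q$: the positive definite covariance matrix of the rates of return,
- $A_i$: row $i$ of the symmetric matrix $A=\sqrt T\,Q^{1/2}$,
- $a_i=|A_i|$: the volatility of stock $i$ over the horizon,
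- $x_i$: the amount invested in stock $i$,
- $\bar w=\sum_i|x_i|k_i$: the gross exposure.

Here $|\cdot|$ is the Euclidean norm. A *market* is a pair $(k,Q)$. If the drivers take the value $y$, terminal wealth is

$$W(y)=\sum_{i=1}^n x_ik_ie^{A_iy}=W^+(y)-W^-(y),$$

where the convex functions $W^+$ and $W^-$ are the values of the long and short books. The worst-case wealth is

$$W_\Gamma=\min_{y\in U_\Gamma}W(y),\qquad U_\Gamma=\{y\in[-c,c]^n:\ \|y\|_1\le c\Gamma\},$$

and the manager solves

$$\max_x\ W_\Gamma\quad\text{s.t.}\quad \sum_i x_i=w_0,\qquad \sum_{i:\,x_i<0}|x_i|\le pw_0. \tag{1}$$

The realized drivers form a random vector $Y$. We assume the following throughout, with $c$ fixed.

**Assumption 2.1 (Drivers)** *The $Y_i$ are independent, with mean $0$, variance $1$ and values in $[-c,c]$.*

Our object of study is the *shortfall probability* $P(W(Y)<W_\Gamma)$. Our upper bounds hold for every portfolio. The next lemma allows us to attain the lower bounds at optimal ones.

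**Lemma 2.2 (Making a Portfolio Optimal)** *Fix $Q$, $\Gamma$ and $p$. Let $\omega\in\mathbb R^n$ have a negative entry and satisfy*

$$\sum_{\omega_i<0}|\omega_i|e^{A_iy}<\frac{p}{1+p}\sum_{\omega_i>0}\omega_ie^{A_iy}\qquad\text{for all }y\in U_\Gamma.$$

*Then for some nominal returns $k$, Problem (1) has an optimal solution for which $(x_ik_i)_i$ is a positive multiple of $\omega$.*

### 2.2 The Required Budget

Because the exponential is convex, a short position loses money on average relative to its nominal value. Expressed in units of budget, the average loss is

$$\theta_i=\frac{Ee^{a_iY_i}-1}{e^{a_ic}-1}.$$

**Theorem 2.3 (Uncorrelated Short Positions)**

*(i) If each stock sold short is uncorrelated with every other stock, then*

$$P(W(Y)<W_\Gamma)\le\exp\Big[-\frac1{2n}\Big(\Gamma-1-\sum_{i:\,x_i<0}\theta_i\Big)_+^2\Big].$$

*(ii) Let the drivers have a fixed common law. Fix $p>0$, $\gamma<1$ and a volatility $a>0$, with corresponding value $\theta$. Let $n>r\to\infty$ and $\Gamma\le\gamma\theta r$. Then there are markets of independent assets, and optimal solutions with $r$ short positions of volatility $a$, whose shortfall probability tends to one.*

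**Remarks.**

- For small volatilities, $\theta_i\approx a_i/2c$. The correction becomes significant only when $r$ is of order $\sqrt n$ or more.
- Part (i) allows any correlation among the remaining stocks. This is the covariance structure assumed by Heuristic 1 of [12]. The next section shows that the correlations discarded by that heuristic can change the order of the required budget.

## 3 The Case of Correlated Assets

### 3.1 Problem Setup

The matrix $Q$ is now arbitrary. Some results use the following condition. It holds for the standardized uniform, truncated Gaussian and truncated logistic laws.

**Assumption 3.1 (Regular Density)** *The drivers have a fixed common density $f$, which is bounded by $K$ and is continuous and positive on $(-c,c)$.*

A heuristic calculation suggests the answer. Let $\Pi$ be the orthogonal projection onto the span of the rows $A_i$ of the short stocks. The short book depends only on $\Pi Y$. If $Y$ were Gaussian, its conditional mean given $\Pi Y$ would be $\Pi Y$. By convexity of the long book, the scenario $\Pi Y$ would then be at least as bad as the average outcome with that projection. The expected size of this scenario is

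$$E\|\Pi Y\|_1=\sqrt{2/\pi}\,\sum_i\sqrt{\Pi_{ii}}\le\sqrt{2nr/\pi}.$$

### 3.2 The Required Budget

We start with an explicit bound, valid for all $n$ and $r$.

**Theorem 3.2 (Shortfall Bound)** *Under Assumption 3.1, every portfolio with $r$ short positions satisfies*

$$P(W(Y)<W_\Gamma)\le(14Kc)^r\exp(-\Gamma^2/8n).$$

Each short position thus costs at most a constant factor. To find the exact threshold, we need a rigorous form of the heuristic for non-Gaussian drivers. Below, $O$ is a noisy observation of the short book, and $\tilde P$ represents conditioning on a bad outcome.

**Proposition 3.3 (Size of the Conditional Mean)** *Let $u_1,\dots,u_n$ lie in a Euclidean space of dimension at most $r$, with $|u_i|\le\rho\le1/(2c)$. Let $G$ be a standard Gaussian vector in that space, independent of $Y$, and put $O=\sum_iY_iu_i+G$. Let $\mathcal F$ be generated by $O$ and a random vector independent of $(Y,G)$. For every probability measure $\tilde P\le P/\delta$, the vector $m=\tilde E[Y\mid\mathcal F]$ satisfies*

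$$\tilde E\Big(\|m\|_1-\sqrt{2nr/\pi}\Big)_+\le(c+1)n^{1/4}r^{3/4}+Cc\sqrt{\frac n\delta\Big(1+\rho\sum_i|u_i|^2\Big)},$$

*where $C$ is an absolute constant.*

The bound holds a fortiori when there are fewer than $n$ drivers.

**Theorem 3.4 (Sufficient Budget)** *Under Assumption 3.1, for each $\delta\in(0,1)$ there is a constant $C(f,\delta)$ with the following property. In every market, every portfolio with $r\le n^{1/12}$ short positions has shortfall probability at most $\delta$ whenever*

$$c\,\Gamma\ge\sqrt{2nr/\pi}+C(f,\delta)\sqrt n .$$

The leading constant cannot be improved.

**Theorem 3.5 (Necessary Budget)** *Let the drivers have a fixed common law, and fix $p,a,\gamma>0$. Let $r\to\infty$ and $c\Gamma\le\gamma\sqrt{nr}$, and assume one of the following:*

*(i) $r=n^{o(1)}$ and $\gamma<\sqrt{2/\pi}$;*

*(ii) $r=o(n)$ and $\gamma<1/\sqrt3$.*

*Then there are a constant $\varepsilon_0>0$, markets, and optimal solutions of Problem (1) with at most $r$ short positions, each of volatility at most $a$, such that*

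$$P\big(W(Y)\le W_\Gamma-\varepsilon_0\bar w\big)\to1.$$

In these markets, wealth almost always misses its worst-case value by a fixed fraction of the gross exposure.

Let $\mathcal S(n,r,\Gamma)$ be the supremum of the shortfall probability over all markets and all optimal solutions with at most $r$ short positions.

**Corollary 3.6 (The $\sqrt{nr}$ Rule)** *Let Assumption 3.1 hold, fix $p>0$, and let $n>r\to\infty$.*

*(i) If $\Gamma=o(\sqrt{nr})$, then $\mathcal S\to1$. There is a constant $C(f)$ such that $\mathcal S\to0$ if $\Gamma\ge C(f)\sqrt{nr}$.*

*(ii) If $r=n^{o(1)}$ and $c\Gamma/\sqrt{nr}\to\gamma$, then*

$$\mathcal S(n,r,\Gamma)\to\begin{cases}1,&\gamma<\sqrt{2/\pi},\\ 0,&\gamma>\sqrt{2/\pi}.\end{cases}$$

**Remarks.**

- With $r=\sqrt n$ short positions, a budget of order $\sqrt n$ suffices for independent assets, while correlated assets can require order $n^{3/4}$.
- The threshold does not depend on $p$. Limiting the *number* of short positions restores the square-root rule, but a positive limit on their total *value* does not.
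- The proofs of Theorems 3.2 and 3.4 use only that $W$ is a convex function minus a continuous function of $r$ linear forms. Under Assumption 3.1, they therefore extend budget-set guarantees beyond the class treated in [3]. One example is a quadratic $W$ whose Hessian has $r$ negative eigenvalues.

### 3.3 Conditional Value-at-Risk

The experiments in [12] measure performance by the mean of the worst $\delta$-fraction of outcomes,

$$\mathrm{cVaR}_\delta=\min\{\tilde E\,W(Y):\ \tilde P\le P/\delta\}.$$

For this criterion the constant $\sqrt{2/\pi}$ suffices over a wider range of $r$, and the drivers may be discrete.

**Theorem 3.7 (cVaR Guarantee)** *Fix $a>0$, $\delta\in(0,1)$ and $\gamma>\sqrt{2/\pi}$. Let $r\to\infty$, $r=o(n)$ and $c\Gamma\ge\gamma\sqrt{nr}$. Under Assumption 2.1 alone,*

$$\mathrm{cVaR}_\delta\ge W_\Gamma-o(1)\,\bar w,$$

*uniformly over markets and portfolios with at most $r$ short positions, each of volatility at most $a$.*

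By Theorem 3.5(i), no smaller constant has this property.

## 4 Conclusions

We have determined how short sales change the budget needed for Log-robust wealth to be a reliable floor. Uncorrelated short positions add to the usual budget. Correlated ones can multiply it by a factor of order $\sqrt r$. For drivers with a regular density, $r\to\infty$ and $r=n^{o(1)}$, the threshold is $\sqrt{2nr/\pi}/c$.

We have not found the exact constant when $r$ is a fixed power of $n$. For the cVaR guarantee it lies between $1/\sqrt3\approx0.577$ and $\sqrt{2/\pi}\approx0.798$. Our lower bounds come from constructed markets, and we have not tested how closely actual markets approach them.

## A Proofs

Throughout, $g$ and $g'$ are independent standard Gaussian variables. We often use Hoeffding's lemma: if $X\in[-1,1]$, then $Ee^{\lambda(X-EX)}\le e^{\lambda^2/2}$.

### A.1 Proof of Lemma 2.2

Define $W$ and $W^\pm$ with $\omega_i$ in place of $x_ik_i$, and let $y^*$ minimize $W$ on $U_\Gamma$. Scale $\omega$ so that $W^+(y^*)=(1+p)w_0$. Then $\ell=W^-(y^*)/(pw_0)$ lies in $(0,1)$.

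Set $k_i=e^{-A_iy^*}$ if $\omega_i\ge0$, and $k_i=\ell e^{-A_iy^*}$ otherwise. The portfolio $x_i=\omega_i/k_i$ is long $(1+p)w_0$ and short $pw_0$, so it is feasible. Its worst-case wealth is $w_0+(1-\ell)pw_0$.

At $y^*$ every gross return is $1$ or $\ell$. A feasible portfolio that is short $b\le pw_0$ is therefore worth at most $w_0+(1-\ell)b$ at $y^*$. Hence $x$ is optimal. □

### A.2 Proof of Theorem 2.3

(i) Suppose the shortfall has probability $\delta>0$. Let $\tilde E$ denote expectation given the shortfall, and let $m=\tilde EY$. Define

$$X_i=\frac{e^{a_iY_i}-1}{e^{a_ic}-1}\quad\text{if }x_i<0,\qquad X_i=\frac{\operatorname{sgn}(m_i)Y_i}{c}\quad\text{otherwise.}$$

These variables are independent and lie in $[-1,1]$. Their means are $\theta_i\ge0$ and $0$, respectively. Put $\pi_i=(\tilde EX_i)_+$. Jensen's inequality and Hoeffding's lemma give

$$\exp\Big(\lambda\,\tilde E\sum_{\pi_i>0}(X_i-EX_i)\Big)\le\delta^{-1}e^{n\lambda^2/2}.$$

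Optimizing over $\lambda>0$ yields $\sum_i\pi_i\le\sum_{x_i<0}\theta_i+\sqrt{2n\ln(1/\delta)}$.

Now build a random scenario $y$. For $x_i\ge0$, take $y_i=m_i$. For $x_i<0$, take $y_i=c$ with probability $\pi_i$ and $y_i=0$ otherwise, in such a way that at most $\lceil\sum_{x_i<0}\pi_i\rceil$ of these coordinates equal $c$. This is possible because a unit cube cut by an integer cardinality constraint has integer vertices.

By hypothesis, a short stock $i$ depends only on $y_i$, and no other stock depends on $y_i$. Thus $W^+(y)\le\tilde EW^+(Y)$ by Jensen's inequality, while the mean of $W^-(y)$ is at least $\tilde EW^-(Y)$. Some realization therefore has $W(y)<W_\Gamma$, and so lies outside $U_\Gamma$. This gives $\Gamma<1+\sum_i\pi_i$, which proves (i).

(ii) Take $A$ diagonal. Give $r$ stocks volatility $a$ and coefficient $\omega_i=-1$. Give one further stock coefficient $2re^{ac}(1+p)/p$, and a volatility so small that this position varies by less than $1$ over the cube. The other coefficients are zero. Lemma 2.2 applies.

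By convexity, $W^-\le r+\Gamma(e^{ac}-1)$ on $U_\Gamma$. By the law of large numbers, $W^-(Y)=r+\theta r(e^{ac}-1)+o(r)$ with probability tending to one. Since $\theta>0$ and $\gamma<1$, the claim follows. □

### A.3 Proof of Theorem 3.2

We use Ball's form of the Brascamp–Lieb inequality [1]. If unit vectors $v_i$ in a Euclidean space and weights $\nu_i>0$ satisfy $\sum_i\nu_iv_iv_i^\top=I$, then for nonnegative integrable $H_i$,

$$\int\prod_iH_i(v_i\cdot z)^{\nu_i}\,dz\le\prod_i\Big(\int H_i\Big)^{\nu_i}.$$

Its use for marginal densities follows [14].

Let the rows of $B$ be an orthonormal basis for the span of the short rows of $A$. Write the projection of $e_i$ onto $\ker B$ as $\sqrt{\nu_i}\,v_i$ with $|v_i|=1$, so that $\sum_i(1-\nu_i)=r$. Let $h_i\ge0$ be bounded and integrable, and let $Bz^0=s$. Apply the inequality on $\ker B$ with $H_i(t)=h_i(z_i^0+\sqrt{\nu_i}\,t)^{1/\nu_i}$, bounding any factor with $\nu_i=0$ by its supremum. Since $-\nu\ln\nu\le1-\nu$, we obtain

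$$\int_{Bz=s}\prod_ih_i(z_i)\le e^{r/2}\prod_i(\sup h_i)^{1-\nu_i}\Big(\int h_i\Big)^{\nu_i}. \tag{2}$$

Let $f_c\le Kc$ be the density of $Y_i/c$, and assume $\Gamma>0$. Consider the set

$$\mathcal C_s=\{z\in[-1,1]^n:\ Bz=s,\ W(cz)<W_\Gamma\}.$$

It is convex, because $W^-(cz)$ is constant when $Bz=s$. Its points satisfy $\|z\|_1>\Gamma$, and hence $|z|\ge D:=\max(\Gamma/\sqrt n,|s|)$. By separation, there is a unit vector $u$ with $u\cdot z\ge D$ on $\mathcal C_s$.

Apply (2) with $h_i(t)=e^{\lambda u_it}f_c(t)$ and $\lambda\ge0$. We have $\sup h_i\le Kce^{\lambda|u_i|}$ and $\int h_i\le e^{\lambda^2u_i^2/2}$. Also $\sum_i(1-\nu_i)|u_i|\le\sqrt r$. Therefore

$$\int_{\mathcal C_s}\prod_if_c(z_i)\le(\sqrt e\,Kc)^r\exp\big(-\lambda D+\lambda\sqrt r+\lambda^2/2\big).$$

With $\lambda=(D-\sqrt r)_+$, the exponent is

$$-\tfrac12(D-\sqrt r)_+^2\le\frac r2-\frac{D^2}4\le\frac r2-\frac{\Gamma^2}{8n}-\frac{|s|^2}8.$$

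Integrating over $s\in\mathbb R^r$ gives $(e\sqrt{8\pi}\,Kc)^re^{-\Gamma^2/8n}$, and $e\sqrt{8\pi}<14$. □

### A.4 Proof of Proposition 3.3

We bound the observed and unobserved components of $m$ in two lemmas.

**Lemma A.1** *If $\Pi$ is an orthogonal projection of rank at most $r$, then*

$$E\|\Pi Y\|_1\le\sqrt{2nr/\pi}+(c+1)n^{1/4}r^{3/4}.$$

*Proof.* Put $\tau=\sqrt{r/n}$ and $L=\{i:\Pi_{ii}\le\tau\}$. The coordinates outside $L$ contribute at most $\sum_{i\notin L}\sqrt{\Pi_{ii}}\le r/\sqrt\tau$.

Let $M$ be the principal submatrix of $\Pi$ on $L$. For $i\in L$, write $(\Pi Y)_i=S_i+V_i$, where $S_i=\sum_{j\in L}\Pi_{ij}Y_j$. The two terms are independent, with variances $\alpha_i=(M^2)_{ii}$ and $\beta_i=(M-M^2)_{ii}$.

By [9], a sum of independent centered variables $X_j$ with total variance $\alpha>0$ is within Wasserstein-1 distance $\sum_jE|X_j|^3/\alpha$ of $\sqrt\alpha\,g$. Replacing $S_i$ by $\sqrt{\alpha_i}\,g$ therefore changes $E|(\Pi Y)_i|$ by at most

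$$c\max_{j\in L}|\Pi_{ij}|\le c\sqrt{\tau\Pi_{ii}}.$$

These errors sum to at most $c\sqrt{\tau nr}$.

Since $g$ is symmetric, multiplying $V_i$ by $\operatorname{sgn}g'$ leaves $E|\sqrt{\alpha_i}\,g+V_i|$ unchanged. Moreover $\operatorname{sgn}g'=\sqrt{\pi/2}\,E[g'\mid\operatorname{sgn}g']$. Two applications of Jensen's inequality give

$$E|\sqrt{\alpha_i}\,g+V_i|\le E\big|\sqrt{\alpha_i}\,g+\sqrt{\pi/2}\,g'V_i\big|\le\sqrt{2/\pi}\,\sqrt{\alpha_i+2\beta_i}.$$

Finally, $\sum_{i\in L}(\alpha_i+2\beta_i)=\operatorname{tr}(2M-M^2)\le\operatorname{rank}M\le r$. The Cauchy–Schwarz inequality completes the proof. □

The second lemma controls $Y$ in an unobserved direction, even when that direction is chosen after seeing $O$.

**Lemma A.2** *In the setting of Proposition 3.3, let $h=h(O)\in\mathbb R^n$ be measurable, with $|h|\le1$ and $\sum_ih_iu_i=0$. Then*

$$E(h\cdot Y)^2\le c^2+1+Cc\rho\sum_i|u_i|^2.$$

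*Proof.* Let $\xi_{ij}(z)=(u_i\cdot z)(u_j\cdot z)-u_i\cdot u_j$. The condition on $h$ implies $\sum_{i,j}h_ih_j\xi_{ij}(G)=0$. Hence

$$E(h\cdot Y)^2=\sum_{i,j}T_{ij},\qquad T_{ij}=E\big[h_ih_j\,(Y_iY_j-\xi_{ij}(G))\big].$$

The diagonal terms sum to at most $c^2+\rho^2\le c^2+1$.

Fix $i\ne j$. Put $F=h_ih_j$ and $O'=O-Y_iu_i-Y_ju_j$. For $(s,t)\in[-c,c]^2$, let

$$v=su_i+tu_j,\qquad\Lambda(s,t)=\exp(v\cdot G-|v|^2/2).$$

Then $|v|\le1$ and $\partial_s\partial_t\Lambda=\xi_{ij}(G-v)\Lambda$. Translating the Gaussian vector by $v$ gives $T_{ij}=E[F(O')\Delta]$, where

$$\Delta=E\big[Y_iY_j\Lambda(Y_i,Y_j)\mid G\big]-E\big[\partial_s\partial_t\Lambda(Y_i,Y_j)\mid G\big].$$

Because $Y_i$ and $Y_j$ are centered, we may subtract $\Lambda(Y_i,0)+\Lambda(0,Y_j)-\Lambda(0,0)$ from $\Lambda(Y_i,Y_j)$ in the first term. That term thus equals

$$E\Big[Y_i^2Y_j^2\int_0^1\!\!\int_0^1(\partial_s\partial_t\Lambda)(\alpha Y_i,\beta Y_j)\,d\alpha\,d\beta\ \Big|\ G\Big].$$

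Since $EY_i^2Y_j^2=1$, both terms of $\Delta$ are averages of $\partial_s\partial_t\Lambda$ under probability measures on $[-c,c]^2$. We bound their difference through the third derivatives. With $z=G-v$,

$$\partial_s^2\partial_t\Lambda=\big[(u_i\cdot z)^2(u_j\cdot z)-|u_i|^2(u_j\cdot z)-2(u_i\cdot u_j)(u_i\cdot z)\big]\Lambda.$$

For any polynomial $q$ we have $E[\Lambda^2q(G-v)^2]=e^{|v|^2}Eq(G+v)^2$. This derivative therefore has $L^2$ norm at most $C|u_i|^2|u_j|$. The symmetric bound holds for $\partial_s\partial_t^2\Lambda$. It follows that

$$\|\Delta\|_{L^2}\le Cc\rho\,|u_i||u_j|.$$

Jensen's inequality gives $E[\Lambda(Y_i,Y_j)\mid G]\ge e^{-1/2}$, so

$$EF(O)^2=E[F(O')^2\Lambda(Y_i,Y_j)]\ge e^{-1/2}EF(O')^2.$$

Thus $|T_{ij}|\le Cc\rho|u_i||u_j|(Eh_i^2h_j^2)^{1/2}$. We sum over $i\neq j$ using Cauchy–Schwarz and $\sum_{i,j}h_i^2h_j^2\le1$. □

*Proof of the proposition.* Let $\Pi$ project onto the row space of the matrix $(u_1,\dots,u_n)$. Then

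$$\|m\|_1\le\tilde E\big[\|\Pi Y\|_1\mid\mathcal F\big]+\sqrt n\,|(I-\Pi)m|.$$

Note that $\tilde E|X|\le(EX^2/\delta)^{1/2}$ for every random variable $X$.

A convex $\kappa$-Lipschitz function of independent variables in $[-c,c]$ has variance at most $4c^2\kappa^2$, by the convex Poincaré inequality [7, Chapter 3]. For $\|\Pi Y\|_1$ we may take $\kappa=\sqrt n$. Its $\tilde P$-mean absolute deviation from $E\|\Pi Y\|_1$ is therefore at most $2c\sqrt{n/\delta}$. Together with Lemma A.1, this handles the first term.

For the second term, let $h$ be the unit vector along $(I-\Pi)m$, or zero if that vector vanishes. Then $h$ is $\mathcal F$-measurable, $\sum_ih_iu_i=0$, and

$$\tilde E|(I-\Pi)m|=\tilde E[h\cdot Y]\le\big(E(h\cdot Y)^2/\delta\big)^{1/2}.$$

Lemma A.2, applied conditionally on the additional vector in $\mathcal F$, finishes the proof. □

### A.5 Proof of Theorem 3.4

Theorem 3.2 covers $r=0$, so let $r\ge1$. Put $\mathcal C=\{y\in[-c,c]^n:W(y)<W_\Gamma\}$ and suppose $P(Y\in\mathcal C)>\delta$. We show that $c\Gamma\le\sqrt{2nr/\pi}+O(\sqrt n)$, with implied constants depending only on $f$ and $\delta$. The idea is to hide the Gaussian noise of Proposition 3.3 in the drivers themselves.

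*Step 1: smooth coordinates.* A density of variance one on $[-c,c]$ requires $c>1$. Using two narrow bumps near $\pm1$, choose a symmetric density $f_0$ of variance one whose square root is smooth and compactly supported in $(-c,c)$. Its Fisher information $\mathcal I=\int (f_0')^2/f_0$ is finite, and $f\ge qf_0$ for some $q\in(0,1)$.

Draw each $Y_i$ from $f_0$ with probability $q$, and from $(f-qf_0)/(1-q)$ otherwise. Let $S$ be the set of indices drawn from $f_0$. Both densities have mean zero and variance one, so Assumption 2.1 holds conditionally on $S$.

*Step 2: choice of $S$.* We use the leave-one-out argument of Cohen et al. [8]. Let $B$ be the matrix of short rows, with columns $b_i$. Let $V\subset\mathbb R^S$ be the row space of its restriction to the columns in $S$. Define

$$\lambda_i=\min\{|v|^2:\ Bv=b_i,\ \operatorname{supp}v\subset S\cup\{i\}\}.$$

For $i\in S$ the minimizer is the projection of $e_i$ onto $V$, so $\sum_{i\in S}\lambda_i\le r$. Also, $\lambda_i$ is independent of the event $\{i\in S\}$. Hence $E\sum_i\lambda_i\le r/q$.

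With probability at least $\delta/2$ we have $P(Y\in\mathcal C\mid S)\ge\delta/2$. By Markov's inequality, some such $S$ also has $\sum_i\lambda_i\le4r/(q\delta)$. We condition on this $S$ from now on.

Put $\eta=\delta/(2\sqrt{\mathcal Ir})$ and $\tau=\tau_0r^{-5}$, with a constant $\tau_0\le1/4$. Call $i$ *light* if $\lambda_i\le\tau$, and *heavy* otherwise. There are $O(r^6)$ heavy indices.

For light $i$, the minimizer $v$ has $|v_i|\le1/2$. The vector $(v-v_ie_i)/(1-v_i)$ is supported in $S$ and is mapped by $B$ to $b_i$. Projecting it onto $V$ and dividing by $\eta$ gives $u_i\in V$ with

$$\eta Bu_i=b_i,\qquad|u_i|\le2\sqrt{\lambda_i}/\eta.$$

Thus $\rho:=2\sqrt\tau/\eta=O(r^{-2})$ and $\sum_{\text{light}}|u_i|^2=O(r^2)$. Choose $\tau_0$ small enough that $\rho\le1/(2c)$.

*Step 3: adding noise.* Let $G$ be an independent standard Gaussian vector in $V$, and put $Y'=Y+\eta G$. The derivative of the density $\prod_{i\in S}f_0(y_i)$ along a vector $v$ has $L^1$ norm at most $\sqrt{\mathcal I}\,|v|$. The total variation distance between $Y$ and $Y'$ is therefore at most $\tfrac12\eta\sqrt{\mathcal Ir}=\delta/4$. Hence $P(Y'\in\mathcal C)\ge\delta/4$. Let $\tilde P$ be the conditional law given $Y'\in\mathcal C$.

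Let $\mathcal F$ be generated by the heavy drivers and $O=\sum_{\text{light}}Y_iu_i+G$. The vector

$$BY'=\sum_{\text{heavy}}Y_ib_i+\eta BO$$

is $\mathcal F$-measurable. So $m'=\tilde E[Y'\mid\mathcal F]$ satisfies $W^-(m')=W^-(Y')$. Convexity of $W^+$ now gives

$$W(m')\le\tilde E[W(Y')\mid\mathcal F]<W_\Gamma.$$

Since $m'$ lies in the cube, $\|m'\|_1>c\Gamma$ holds $\tilde P$-almost surely.

*Step 4: the size of $m'$.* The heavy drivers contribute $O(r^6)$ to $\tilde E\|m'\|_1$. The noise contributes at most $\eta\sqrt n\,\tilde E|G|=O(\sqrt n)$. Proposition 3.3 applies to the light drivers, with $\rho\sum|u_i|^2=O(1)$. Therefore

$$c\Gamma\le\sqrt{2nr/\pi}+O\big(\sqrt n+r^6+n^{1/4}r^{3/4}\big).$$

The error is $O(\sqrt n)$ when $r\le n^{1/12}$. □

### A.6 Proof of Theorem 3.5

*Reduction to $r$ sectors.* In each case we construct a function

$$F(s)=\sum_{j=1}^r\varphi(s_j)+D(s),\qquad s\in\mathbb R^r.$$

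Here $\varphi$ is a fixed sum of exponentials. Apart from its constant term, it has exactly one negative coefficient. That term has a positive exponent smaller than $a$, and some positive term has a larger exponent. The function $D$ is a nonnegative combination of $o(n)$ exponentials of linear forms, with $D(0)=O(r)$.

Each negative term is bounded by an arbitrarily small multiple of the faster-growing term, plus a constant. After adding a constant of order $r$ to $F$, we can therefore write it as $\sum_{h=1}^N\omega_he^{\beta_h\cdot s}$, where:

- $N=o(n)$ and $\sum_h|\omega_h|=O(r)$;
- exactly $r$ coefficients are negative;
- at every $s$, the negative terms total at most $p/(2+2p)$ times the positive terms in absolute value.

The added constant cancels in the comparisons below.

Among the last $n-N$ drivers, choose $r$ disjoint sectors of size $b=\lfloor(n-N)/r\rfloor$. Let $s_j(y)$ be the sum of the drivers in sector $j$, divided by $\sqrt b$. Let $R$ be the $N\times(n-N)$ matrix whose rows represent the forms $\beta_h\cdot s(y)$, and set

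$$A=\begin{pmatrix}\kappa I&R\\R^\top&\kappa^{-1}R^\top R+I\end{pmatrix},\qquad Q=A^2/T.$$

The matrix $A$ is positive definite for $\kappa>0$, since the Schur complement of its first block is $I$.

Give the first $N$ stocks the coefficients $\omega_h$, and the others coefficient zero. As $\kappa\to0$, the payoff converges to $F(s(y))$ uniformly on the cube. Choose $\kappa$ so that the difference is at most $1$, $e^{2\kappa c}<2$, and the short stocks have volatility at most $a$. By Lemma 2.2, a multiple of this payoff is optimal for suitable $k$.

It remains to show that, with probability tending to one, $F(s(Y))$ lies below the minimum of $F(s(\cdot))$ on $U_\Gamma$ by a constant times $r$. We use two facts. First,

$$\|s(y)\|_1\le c\Gamma/\sqrt b\le(\gamma+o(1))r\qquad\text{on }U_\Gamma. \tag{3}$$

Second, $b\to\infty$, so each $s_j(Y)$ converges in law to $g$. By Hoeffding's lemma, the expectations of continuous functions of at most exponential growth converge as well. The sectors are independent, so Chebyshev's inequality gives

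$$\frac1r\sum_j\varphi(s_j(Y))\to E\varphi(g)\quad\text{in probability.} \tag{4}$$

*Case (ii).* Take $D=0$ and, for small $\alpha>0$,

$$\varphi(s)=e^{-\alpha s}\Big[\frac{(e^{\alpha s}-1)^4}{9\alpha^4}-\frac{(e^{\alpha s}-1)^2}{\alpha^2}\Big].$$

With $u=e^{\alpha s}$, we have

$$9\alpha^4\varphi=u^3-4u^2+(6-9\alpha^2)u-(4-18\alpha^2)+(1-9\alpha^2)u^{-1},$$

so $\varphi$ has the required form.

For small $\alpha$, the function $\varphi$ is nonnegative outside $[-4,4]$. On that interval it converges uniformly to $s^4/9-s^2$ as $\alpha\to0$. Moreover,

$$\frac{s^4}9-s^2+\frac{2|s|}{\sqrt3}=\frac{|s|\,(|s|-\sqrt3)^2(|s|+2\sqrt3)}9\ge0.$$

By dominated convergence, $E\varphi(g)\to-2/3$.

Given $\varepsilon>0$, we can thus fix $\alpha$ so that $\varphi(s)\ge-2|s|/\sqrt3-\varepsilon$ everywhere and $E\varphi(g)\le-2/3+\varepsilon$. By (3) and (4), the gap is at least

$$\big(2/3-2\gamma/\sqrt3-2\varepsilon-o(1)\big)r.$$

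This is a positive multiple of $r$ when $\gamma<1/\sqrt3$ and $\varepsilon$ is small.

*Case (i).* We add long positions that pay little at typical outcomes but prevent the worst case from concentrating on a few sectors.

Fix $\alpha\in(0,a)$ and $\varepsilon>0$. Let $H(s)=s^2/(2\varepsilon)$ for $|s|\le\varepsilon$, and $H(s)=|s|-\varepsilon/2$ otherwise. Then $|s|-\varepsilon/2\le H(s)\le|s|$. Choose $M$ so large that $\psi_0(s)=Me^{\alpha s}-H(s)$ is convex. Set

$$\varphi(s)=-Me^{\alpha s}+\zeta e^{2\alpha s},\qquad\text{where }0<\zeta\,Ee^{2\alpha g}\le\varepsilon/2.$$

We have $-\varphi(s)-|s|\le\psi_0(s)$ everywhere. Outside a compact interval, $-\varphi(s)\le\varepsilon$, so $-\varphi(s)-|s|\le s+\varepsilon$ there. Also $\psi_0(s)\ge s$, because $\psi_0(s)-s$ is convex and tends to $\varepsilon/2$ at $-\infty$.

Let $\psi$ be $\varepsilon$ plus the maximum of $s$ and finitely many tangents of $\psi_0$. With enough tangents on the compact interval,

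$$-\varphi(s)-|s|\le\psi(s)\le\psi_0(s)+\varepsilon\qquad\text{for all }s. \tag{5}$$

In particular, $\mu:=E\psi(g)$ satisfies

$$\mu+E\varphi(g)\le-\sqrt{2/\pi}+2\varepsilon. \tag{6}$$

Write $\psi=\max_{l\le L}\ell_l$ with each $\ell_l$ affine, and fix $t\ge1$ with $\ln L\le t\varepsilon$. Split the sectors into groups of size $d=\lceil C\ln r\rceil$. We may assume that $d$ divides $r$, since discarding $o(r)$ sectors does not affect (3). For each group $J$, put

$$D_J(s)=e^{-td(\mu+3\varepsilon)}\prod_{j\in J}\sum_{l\le L}e^{t\ell_l(s_j)},\qquad Z_J(s)=\sum_{j\in J}\big(\psi(s_j)-\mu-3\varepsilon\big).$$

Let $D=\sum_JD_J$. It has at most $rL^d=r^{O(1)}=o(n)$ terms, and

$$Z_J\le e^{tZ_J}\le D_J\le e^{t(Z_J+d\varepsilon)}. \tag{7}$$

So $D_J\le1$ whenever $\sum_{j\in J}\psi(s_j)\le d(\mu+2\varepsilon)$. By Jensen's inequality this holds at $s=0$, which gives $D(0)\le r$.

By (3), (5) and (7), on $U_\Gamma$ we have

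$$F\ge-\|s\|_1-r(\mu+3\varepsilon)\ge-r\big(\gamma+\mu+3\varepsilon+o(1)\big).$$

We now bound the realized value. For large $n$, $E\psi(s_j(Y))\le\mu+\varepsilon$. Let $\Lambda$ be the Lipschitz constant of $\psi$. The sum $\sum_{j\in J}\psi(s_j(Y))$ depends on $db$ drivers, and each can change it by at most $2c\Lambda/\sqrt b$. The bounded differences inequality [7] gives

$$P(D_J>1)\le\exp\big(-d\varepsilon^2/(2c^2\Lambda^2)\big)\le r^{-2}$$

when $C$ is large. With probability tending to one, therefore, $D\le r/d=o(r)$. Then (4) and (6) give

$$F(s(Y))\le-r\big(\sqrt{2/\pi}+\mu-2\varepsilon-o(1)\big).$$

The gap is at least $(\sqrt{2/\pi}-\gamma-5\varepsilon-o(1))r$, a positive multiple of $r$ for small $\varepsilon$. □

### A.7 Proof of Corollary 3.6

(i) Sufficiency follows from Theorem 3.2, whose bound increases with $r$ because $Kc\ge1/2$. If $\Gamma=o(\sqrt{nr})$, put $r'=\lceil\sqrt{r(1+\Gamma^2/n)}\,\rceil$. Then $r'\to\infty$, $r'=o(r)$ and $\Gamma=o(\sqrt{nr'})$. Theorem 3.5(ii) applies with $r'$ in place of $r$.

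(ii) This follows from Theorems 3.4 and 3.5(i). □

### A.8 Proof of Theorem 3.7

Let $\Pi$ project onto the span of the short rows. Call $i$ heavy if $\Pi_{ii}>\tau:=(r/n)^{1/4}$. There are at most $r/\tau=o(\sqrt{nr})$ heavy indices.

Fix $\eta>0$, and put $u_i=\Pi e_i/\eta$ for the other indices. Then $\rho=\sqrt\tau/\eta\to0$ and $\rho\sum|u_i|^2\le\rho r/\eta^2=o(r)$. Let $G$ be an independent standard Gaussian vector in the range of $\Pi$. Let $\mathcal F$ be generated by the heavy drivers and $O=\sum Y_iu_i+G$.

Let $\tilde P$ attain $\mathrm{cVaR}_\delta$, with a density depending only on $Y$, and put $m=\tilde E[Y\mid\mathcal F]$. This vector lies in the cube. Proposition 3.3 and Markov's inequality give $\tilde P(m\notin U_\Gamma)=o(1)$.

For a short stock $i$, the variable $A_iY+\eta A_iG$ is $\mathcal F$-measurable. Since conditional expectation minimizes mean square error,

$$\tilde E(A_iY-A_im)^2\le\eta^2a^2.$$

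Hoeffding's lemma gives $\tilde Ee^{2A_iY}\le C^2$, where $C=e^{a^2c^2}/\sqrt\delta$. Apply $e^u-e^v\le e^u|u-v|$ and Cauchy–Schwarz to the short book, and Jensen's inequality to the long book. This yields

$$\mathrm{cVaR}_\delta\ge\tilde E\,W(m)-Ca\eta\,\bar w.$$

When $m\in U_\Gamma$, we have $W(m)\ge W_\Gamma$. Otherwise $W(m)-W_\Gamma\ge-W^-(m)-\bar w$, because $W_\Gamma\le W(0)\le\bar w$. By Jensen's inequality, $W^-(m)$ has $L^2(\tilde P)$ norm at most $C\bar w$. The event $m\notin U_\Gamma$ therefore costs $o(1)\bar w$, and

$$\mathrm{cVaR}_\delta\ge W_\Gamma-(Ca\eta+o(1))\,\bar w.$$

All estimates are uniform over markets and portfolios, and $\eta$ is arbitrary. □
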